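\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Side-by-side bidding: a short convergence proof\\ under a corrected noise assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heymann (2025) states that two noisy agents who bid for one buyer in first-price auctions reach a unique equilibrium by alternating best responses. With the printed assumption, a log-concave noise CDF, this is false: the iteration can cycle, and there can be several equilibria. His proof uses a stronger property, namely that the \emph{logarithm} of the noise has a log-concave CDF, as is the case for lognormal noise. Under this property, we derive convergence and uniqueness from a one-line inequality, with no maximum theorem and no fixed-point theorem. We keep his other assumptions. For uniqueness, a zero starting bid must be excluded if an agent facing only the outside market would bid zero. Apart from that degenerate case, we also determine the markets in which the printed assumption is enough.
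\end{abstract}

\section{Context}

An advertiser who delegates its purchases to two agents may find both of them in the same first-price auction. Each agent then sees the other as a competitor and adjusts its bid accordingly. Heymann~\cite{heymann} models this \emph{side-by-side bidding} with a fixed outside market and a multiplicative noise on each agent's bid. His Theorem~1 states that alternating best responses converge to an equilibrium, and his Theorem~2 that the limit is independent of the starting bid.

The proof in~\cite{heymann} first argues that best responses are unique and monotone. It then passes to the limit with Berge's maximum theorem. For uniqueness, it obtains extremal equilibria from Tarski's theorem and compares them with a scaling lemma. We know of no other proof.

The monotonicity step has a gap. It relies on a property that is asserted under equation~(5) of~\cite{heymann} and does not follow from log-concavity of the noise CDF. The gap cannot be filled: Lemma~\ref{lem:cycle} below satisfies the printed assumptions, yet the iteration cycles. \textbf{We therefore cannot prove the statement as printed, and we prove it with that property made explicit}, as assumption~\eqref{G}. The same proof covers every instance of the printed model in which best responses are in fact monotone. Theorem~\ref{th:sharp} then identifies the markets in which the printed assumption suffices. These results assume that an agent alone against the outside market bids a positive amount. Lemma~\ref{lem:zero} treats the remaining case under~\eqref{G}.

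The simplification comes from writing the first-order condition so that one side depends only on the agent's bid, and the other only on the ratio of the two bids. Comparing two such equations takes one line. That line replaces the monotonicity argument, the two supporting lemmas of~\cite{heymann}, and the theorems of Berge and Tarski.

Several ingredients are borrowed. The first-order condition and the monotone iteration are those of~\cite{heymann}, and our inequality combines the monotonicity and scaling properties used there. Uniqueness is obtained from ratios of equilibrium bids in~\cite{heymann} and, earlier, in Heymann and Jofr\'e~\cite{hj}. Monotone and scalable maps are the basis of Yates's analysis of power control~\cite{yates}. Afiouni and Kroer~\cite{ak} use contraction in logarithmic coordinates for best responses in budget pacing.

\section{Model}

Bidders $i\in\{1,2\}$ share a value $v>0$, and $-i$ denotes the rival of $i$. The highest outside bid has CDF $Q$, which is log-concave and continuously differentiable with $Q'>0$ on $[0,v]$. Bidder $i$'s intended bid is multiplied by a positive random variable whose CDF $N_i$ is positive and differentiable on $(0,\infty)$.\footnote{In~\cite{heymann}, positivity is part of the definition of log-concavity and differentiability is used in the proof. Lemma~3 there shows that a kink can destroy uniqueness.} When the rival intends to bid $c$, the payoff and the best responses of bidder $i$ are
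\[
\pi_i(b,c)=(v-b)\,Q(b)\,N_{-i}(b/c),\qquad
BR_i(c)=\operatorname*{arg\,max}_{b\in[0,v]}\pi_i(b,c),
\]
with $\pi_i(b,0)=(v-b)Q(b)$. An \emph{equilibrium} is a pair $(b_1,b_2)$ with $b_i\in BR_i(b_{-i})$ for both $i$. Set
\[
h(b)=\frac1{v-b}-\frac{Q'(b)}{Q(b)},\qquad
r_i(x)=\frac{N_i'(x)}{N_i(x)},\qquad
e_i(x)=x\,r_i(x).
\]
Since $Q$ is log-concave, $h$ is strictly increasing on $(0,v)$.

Except in Lemma~\ref{lem:zero}, we suppose that $Q(0)<vQ'(0)$, which is automatic if $Q(0)=0$. Then $h$ has a unique zero $m\in(0,v)$, and $BR_i(0)=\{m\}$. For $c>0$, the payoff is continuous in $b$, vanishes at $0$ and $v$, and is positive in between. So best responses exist and are interior. Differentiating $\log\pi_i$ shows that they satisfy
\begin{equation}\label{foc}
c\,h(b)=r_{-i}(b/c),\qquad\text{that is,}\qquad b\,h(b)=e_{-i}(b/c).
\end{equation}
In particular $h(b)\ge0$. Thus every best response lies in $[m,v)$, where $b\,h(b)$ is strictly increasing.

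Two assumptions on the noise must be distinguished:
\begin{align}
&r_1\text{ and }r_2\text{ are non-increasing};\tag{L}\label{L}\\
&e_1\text{ and }e_2\text{ are non-increasing}.\tag{G}\label{G}
\end{align}
Assumption~\eqref{L} is log-concavity of $N_i$, the hypothesis printed in~\cite{heymann}. The proof there uses that $\partial_b\log N_{-i}(b/c)$ increases with $c$. This derivative equals $e_{-i}(b/c)/b$, so the property being used is~\eqref{G}.

Assumption~\eqref{G} implies~\eqref{L}, and says that the logarithm of the noise has a log-concave CDF. It holds whenever that logarithm has a log-concave density~\cite{bb}, hence for lognormal, gamma and Weibull noise. In reliability theory it is known as a decreasing proportional reversed failure rate~\cite{ot}.

\section{Convergence of best response iterations}

We begin by showing that \textbf{the iteration reaches an equilibrium from every starting bid}.

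\begin{theorem}\label{th:cv}
Assume~\eqref{G} and $Q(0)<vQ'(0)$. Let $b_2^{(0)}\in[0,v]$ and
\[
b_1^{(k)}\in BR_1\bigl(b_2^{(k-1)}\bigr),\qquad
b_2^{(k)}\in BR_2\bigl(b_1^{(k)}\bigr)\qquad(k\ge1).
\]
Then $(b_1^{(k)},b_2^{(k)})$ converges to an equilibrium.
\end{theorem}

\begin{proof}
Let $b\in BR_i(c)$ and $b'\in BR_i(c')$, with $c,c'>0$. If $b<b'$, then by~\eqref{foc}
\[
e_{-i}(b/c)=b\,h(b)<b'h(b')=e_{-i}(b'/c'),
\]
so~\eqref{G} forces $b'/c'<b/c$. In other words,
\begin{equation}\label{key}
b<b'\quad\Longrightarrow\quad 1<\frac{b'}{b}<\frac{c'}{c}.
\end{equation}
Hence, on $(0,\infty)$, $BR_i$ is single-valued (take $c=c'$), non-decreasing, and continuous (it is $1$-Lipschitz in logarithmic coordinates).

The sequence $(b_2^{(k)})_{k\ge1}$ is an orbit of the non-decreasing map $BR_2\circ BR_1$ in $[m,v]$. It is therefore monotone and has a limit $b_2^\star>0$. By continuity, $b_1^{(k)}\to b_1^\star:=BR_1(b_2^\star)$ and $b_2^\star=BR_2(b_1^\star)$.
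\end{proof}

The same inequality shows that \textbf{all starting bids lead to the same limit}.

\begin{theorem}\label{th:unique}
Assume~\eqref{G} and $Q(0)<vQ'(0)$. Then the equilibrium is unique.
\end{theorem}

\begin{proof}
Equilibrium bids are at least $m>0$. If two equilibria satisfy $b_i<b_i'$ for some $i$, apply~\eqref{key} to bidder $i$ and then to bidder $-i$:
\[
1<\frac{b_i'}{b_i}<\frac{b_{-i}'}{b_{-i}}<\frac{b_i'}{b_i}.
\]
This is impossible.
\end{proof}

This completes the proof of the main result. The rest of the note examines what survives without its assumptions.

Under~\eqref{L} alone, $\log\pi_i$ is strictly concave in $b$, so the best response is unique and is characterized by~\eqref{foc}. Suppose in addition that best responses are non-decreasing, as the proof in~\cite{heymann} requires. Then $b<b'$ gives $c<c'$, so
\[
r_{-i}(b/c)=c\,h(b)<c'h(b')=r_{-i}(b'/c'),
\]
and~\eqref{L} yields~\eqref{key}. The two proofs above thus apply to every such instance.

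Without monotonicity, \textbf{one condition on the outside market decides whether~\eqref{L} is enough}. We use Edelstein's theorem~\cite{edelstein}: if a self-map $T$ of a non-empty compact metric space satisfies $d(Tx,Ty)<d(x,y)$ for all $x\ne y$, then it has a unique fixed point, and every orbit converges to it.

\begin{theorem}\label{th:sharp}
Fix $v$ and $Q$ with $Q(0)<vQ'(0)$. If $h(b)/b$ is strictly increasing on $[m,v)$, the conclusions of Theorems~\ref{th:cv} and~\ref{th:unique} hold for all noises satisfying~\eqref{L}. Otherwise, there is a smooth $N_1=N_2$ satisfying~\eqref{L} for which the limit depends on the starting bid.
\end{theorem}

\begin{proof}
Suppose that $h(b)/b$ is strictly increasing, and let $b<b'$ be bidder $i$'s best responses to $c,c'>0$. If $b'/c'<b/c$, then $b'/b<c'/c$. If not,~\eqref{L} and~\eqref{foc} give $0<c'h(b')\le c\,h(b)$, whence
\[
\frac{b'}{b}<\frac{h(b')}{h(b)}\le\frac{c}{c'}.
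\]
In both cases $|\log(b'/b)|<|\log(c'/c)|$. So each $BR_i$ is continuous, and Edelstein's theorem applies to $BR_2\circ BR_1$ on $[m,v]$ with $d(x,y)=|\log(x/y)|$. This gives both conclusions.

If $h(b)/b$ is not strictly increasing, there are $b<b'$ in $[m,v)$ with $b'h(b)\ge b\,h(b')>0$. Lemma~\ref{lem:noise} provides a log-concave $N_1=N_2$ with
\[
r_i(b/b')=b'h(b),\qquad r_i(b'/b)=b\,h(b').
\]
By~\eqref{foc}, both $(b,b')$ and $(b',b)$ are equilibria. They are the limits of the iterations started at $b'$ and at $b$.
\end{proof}

Since
\[
\frac{h(b)}{b}=\frac1{b(v-b)}-\frac{Q'(b)}{b\,Q(b)},
\]
the condition holds whenever $m\ge v/2$. An example is an outside bid that is uniform on $[0,V]$ with $V\ge v$.

\section{Technical lemmata}

None of these lemmas is used in Theorems~\ref{th:cv} and~\ref{th:unique}.

\begin{lemma}\label{lem:noise}
Let $0<x<y$ and $s\ge t>0$. There is a smooth log-concave CDF $N$, with $N(0)=0$ and positive density on $(0,\infty)$, such that $N'/N$ equals $s$ at $x$ and $t$ at $y$.
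\end{lemma}

\begin{proof}
Choose a smooth, positive, non-increasing function $r$ on $(0,\infty)$ with $r(x)=s$ and $r(y)=t$, equal to $z^{-2}$ for small $z$ and to $\exp(-z)$ for large $z$. Then $N(z)=\exp\bigl(-\int_z^\infty r\bigr)$ increases from $0$ to $1$, and $N'/N=r$.
\end{proof}

The next lemma covers markets in which the outside bid has so large an atom at $0$ that a lone agent bids $0$.

\begin{lemma}\label{lem:zero}
Assume~\eqref{G} and $Q(0)\ge vQ'(0)$. The iteration converges to an equilibrium from every $b_2^{(0)}\in[0,v]$, and the limit is the same for all $b_2^{(0)}>0$.
\end{lemma}

\begin{proof}
Now $h>0$ on $(0,v)$, so $BR_i(0)=\{0\}$. Thus $(0,0)$ is an equilibrium, and the iteration started at $0$ stays there.

Best responses to positive bids are still interior, and $b\,h(b)$ is strictly increasing on $(0,v)$, so~\eqref{key} still holds. As before, there is at most one equilibrium with positive bids, and from a positive start both sequences are monotone. If one of them has a positive limit, continuity shows that the pair converges to a positive equilibrium. Otherwise the pair converges to $(0,0)$.

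If a positive equilibrium $(b_1^\star,b_2^\star)$ exists, then $|\log(b_2^{(k)}/b_2^\star)|$ is non-increasing by~\eqref{key}, which excludes the limit $(0,0)$. So the limit is the positive equilibrium when there is one, and $(0,0)$ when there is none.
\end{proof}

The zero start is a true exception here. If $N_1=N_2$ is lognormal, the solution $b>0$ of $b\,h(b)=e_1(1)$ gives an equilibrium $(b,b)$ in addition to $(0,0)$.

We finish with the counterexample to Theorem~1 of~\cite{heymann} as printed.

\begin{lemma}[Non-convergence under log-concavity alone]\label{lem:cycle}
Let $v=10$ and $Q(b)=1-\exp(-10b)$. There are smooth log-concave CDFs $N_1,N_2$, with positive densities on $(0,\infty)$, for which the iteration started at $b_2^{(0)}=1$ does not converge.
\end{lemma}

\begin{proof}
The function $Q$ is smooth and log-concave, with $Q'>0$ and $Q(0)=0$. We have
\[
h(b)=\frac1{10-b}-\frac{10}{\exp(10b)-1},
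\]
so $h(1)$, $h(2)$ and $h(3)$ are within $10^{-3}$ of $1/9$, $1/8$ and $1/7$. Hence $2h(1)>h(3)>0$ and $3h(2)>h(1)>0$. Lemma~\ref{lem:noise} then provides log-concave $N_2$ and $N_1$ with
\[
r_2(1/2)=2h(1),\quad r_2(3)=h(3),\qquad
r_1(2/3)=3h(2),\quad r_1(1)=h(1).
\]
These are four instances of the condition $c\,h(b)=r_{-i}(b/c)$, which characterizes the best response under~\eqref{L}. They give
\[
BR_1(1)=3,\qquad BR_2(3)=2,\qquad BR_1(2)=1,\qquad BR_2(1)=1.
\]
The pair $(b_1^{(k)},b_2^{(k)})$ therefore alternates forever between $(3,2)$ and $(1,1)$.
\end{proof}

\end{document}
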